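# Markovian Projections Can Stall Sinkhorn: Lower Bounds for Iterative Proportional Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Proportional Markovian Fitting (IPMF) computes a Schrödinger Bridge by interleaving Markovian projections with Sinkhorn projections, which correct the marginals. For data in the unit ball and volatility $\epsilon$, Sinkhorn's algorithm alone does this in $O(1/\epsilon)$ steps in every dimension. We show that IPMF does not inherit this guarantee. We construct marginals and a starting coupling, in dimension polynomial in $1/\epsilon$, for which exact IPMF keeps a marginal error of at least $3/4$ in total variation for $\exp(c\,\epsilon^{-1/7})$ steps. This holds in continuous time and on every time grid. Omitting all Markovian projections after the first repairs the same error in $O(1/\epsilon)$ steps. We also determine, up to logarithmic factors, how many Sinkhorn projections per Markovian projection restore a polynomial guarantee: about $1/\epsilon$ are necessary and sufficient.

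## 1 Introduction

A solver for the Schrödinger Bridge (SB) problem must produce a coupling that has the prescribed marginals and is optimal among such couplings. The two classical procedures each keep one of these properties and work towards the other.

**Iterative Proportional Fitting (IPF)**, or Sinkhorn's algorithm, works towards the marginals. For data in the unit ball, its marginal error after $k$ steps is $O(1/\sqrt{\epsilon k})$, whatever the dimension (Altschuler et al., 2017; Léger, 2021). **Iterative Markovian Fitting (IMF)** keeps the marginals and works towards optimality (Peluchetti, 2023; Shi et al., 2023; Gushchin et al., 2024).

Kholkin et al. (2026) observed that the forward–backward implementation of IMF performs an IPF projection after each IMF step. They named the combination **Iterative Proportional Markovian Fitting (IPMF)** and proposed starting it from couplings with a wrong marginal. They proved exponential convergence in several Gaussian settings, and weak convergence from any start when the supports are bounded (their Theorem 3.3).

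The proof of the latter result contracts the marginal error by a factor exponentially close to one as $\epsilon\to0$. One might expect this to be pessimistic: IMF steps do not change the marginals, and IPF steps correct them in polynomial time. We show that no polynomial bound holds. **Our contributions:**

1. **Lower bound.** In the worst case, IPMF needs $\exp(\epsilon^{-\Theta(1)})$ steps to fit the marginals to constant accuracy. For $\epsilon=1$ and data in $[-1,1]^D$, it can need $\exp(cD^{1/10})$ steps (§3.2).
2. **Separation from IPF.** The Markovian projections cause the delay. Omitting all but the first repairs the marginals in $O(1/\epsilon)$ steps (§3.1).
3. **A threshold.** Suppose each IMF step is followed by $m$ IPF projections. A polynomial guarantee holds for $m\ge C/\epsilon$ and fails for $m=o(\epsilon^{-1}\log^{-6}(1/\epsilon))$ (§3.2).

**Notations.** A coupling $q$ has marginals $q_0,q_1$, and the target marginals are $p_0,p_1$. Total variation takes values in $[0,1]$. We fix a time $t_*\in(0,1)$, which in discrete time must be a grid point. Positive constants $c,C$ depend only on $t_*$ and may change from line to line.

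## 2 Background

### 2.1 IMF and IPF steps

The *reciprocal process* of $q$ draws $(X_0,X_1)\sim q$ and joins the endpoints by a Brownian bridge of volatility $\epsilon$. Its *Markovian projection* has two versions.

- In discrete time, it is the Markov chain with the same joint laws at consecutive points of a grid $0=t_0<\dots<t_{N+1}=1$.
- In continuous time, it is the diffusion of volatility $\epsilon$ with drift $\mathbb E[X_1-x\mid X_t=x]/(1-t)$.

We use two standard facts (Shi et al., 2023; Gushchin et al., 2024). The projection preserves one-time marginals, and it commutes with time reversal.

Let $\mathsf M[q]$ be the endpoint law of the Markovian projection. We call $q\mapsto \mathsf M[q]$ an *IMF step* and extend it to finite measures by homogeneity. The *IPF projections* are
$$\mathrm{proj}_0\,q=p_0(dx_0)\,q(dx_1|x_0),\qquad \mathrm{proj}_1\,q=p_1(dx_1)\,q(dx_0|x_1).$$

### 2.2 IPMF and other schedules

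One IPMF step applies $\mathsf M,\mathrm{proj}_1,\mathsf M,\mathrm{proj}_0$ in this order. More generally, an **$m$-schedule** is any sequence of these operations with at most $m$ IPF projections in a row. Thus IPMF is a $1$-schedule. We write $q^j$ for the coupling after $j$ operations.

A start $q^0$ is *admissible* if $q^0_0=p_0$ and $q^0_1$ is equivalent to $p_1$. The **marginal error** is
$$\Delta(q)=\|q_0-p_0\|_{TV}+\|q_1-p_1\|_{TV}.$$
At each iterate one summand vanishes, so $\Delta(q^j)$ is a lower bound on the total variation distance to the SB. By data processing, $\Delta(q^j)$ never increases.

## 3 Marginal Fitting by IPMF

§3.1 gives two upper bounds for comparison, and §3.2 gives the lower bounds. All proofs are in Appendix B.

### 3.1 What the IPF projections guarantee

**Proposition 3.1.** *Let $p_0,p_1$ be supported in the unit ball, let $q^0$ be admissible, and put $L=1/(\epsilon t_*(1-t_*))$. In discrete and continuous time:*

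*(a) IPMF satisfies $\Delta(q^{4k})\le(1-e^{-L})^{2k}$.*

*(b) One IMF step followed by $m$ alternating projections $\mathrm{proj}_1,\mathrm{proj}_0,\dots$ gives $\Delta\le\sqrt{L/(2m)}$.*

Part (a) quantifies the minorization argument of Kholkin et al. (2026). Part (b) combines it with the entropy argument of Altschuler et al. (2017).

### 3.2 Lower bounds in discrete and continuous time

**Main result.** The polynomial bound in (b) is lost when the IMF steps are kept.

**Theorem 3.2 (IPMF stalls).** *For every integer $d\ge5$ there are a dimension $D\le Cd^2\log d$, finitely supported laws $p_0,p_1$ in the unit ball of $\mathbb R^D$, and an admissible start $q^0$ with the following property. Let $m\ge1$ and*
$$\epsilon\le\frac{c}{d^6(d+m)}.$$
*Then every $m$-schedule, in continuous time or on any grid containing $t_*$, satisfies*
$$\Delta(q^j)\ge 4/5\qquad\text{for all }j\le2^d.$$

In this example $dq^0_1/dp_1$ lies in $[e^{-6},e^6]$, and all but $O(2^{-d})$ of the mass of each marginal sits on two points. The atoms of each marginal are at least $c/d$ apart, so the marginal error is also at least $c/d$ in the Wasserstein distance $W_1$.

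**Corollary 3.3.** *Count the steps needed to reach $\Delta\le1/2$, in the worst case over marginals and admissible starts.*

*(a) In the unit ball and for small $\epsilon$, IPMF needs between $\exp(c\,\epsilon^{-1/7})$ and $\exp(C/\epsilon)$ steps. The lower bound holds in dimension polynomial in $1/\epsilon$.*

*(b) In $[-1,1]^D$ with $\epsilon=1$ and large $D$, IPMF needs at least $\exp(cD^{1/10})$ steps.*

*(c) In the unit ball, let a round consist of one IMF step and $m$ alternating IPF projections, beginning with the wrong marginal. If $m\ge2L$, one round suffices. If $m=o(\epsilon^{-1}\log^{-6}(1/\epsilon))$, the number of rounds is superpolynomial in $1/\epsilon$.*

The lower bound does not rely on atoms.

**Theorem 3.4 (Absolutely continuous marginals).** *Fix $d,m,\epsilon$ as in Theorem 3.2, and fix continuous time or a grid containing $t_*$. Then $p_0,p_1,q^0$ can be chosen with bounded densities, if $4/5$ is replaced by $3/4$.*

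*Proof idea.* Give each atom a level $h\in\{0,\dots,n\}$, where $n=2^d$. The start is supported on *heavy* pairs, which join atoms of equal level along paths that do not cross. The marginals are chosen so that two IPF projections multiply the mass of a pair $(x,y)$ by about $\exp(6(h(x)-h(y))/n)$.

Noise puts a mass $e^{-O(1/\epsilon)}$ on every pair. Under IPF alone, a pair with level gap $n$ then grows to constant mass in $O(1/\epsilon)$ steps. This is how IPF repairs the marginals.

When a light path crosses a heavy one, however, the Markovian projection exchanges their endpoints. The light pair is replaced by two pairs whose gaps add up to its own. We arrange that *every* pair with gap at least $2$ crosses a heavy path, and that the resulting cascade has depth $O(d^2)$. The surviving pairs have gap at most $1$ and grow at rate $O(1/n)$. ∎

**Related works and our novelty.** Exponential convergence of IMF is known for large time horizons under strong or weak log-concavity (Gentiloni Silveri et al., 2025), and on finite state spaces (Sokolov and Korotin, 2025).

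The closest negative result is due to Hertrich et al. (2025). They construct non-optimal, non-crossing fixed points of rectified flow and observe numerically that bridge matching can be slow at small noise. Our start borrows their idea of a non-crossing coupling on a disconnected support.

These works concern optimality when the marginals are already correct. To our knowledge, no superpolynomial lower bound was known for the marginal error of IPMF. Non-crossing alone does not give one, because IPF amplifies the leaked mass geometrically. The new ingredient is a configuration in which crossings suppress this amplification for all pairs at once.

## A Discussion

**Potential impact.** Theorem 3.3 of Kholkin et al. (2026) cannot be upgraded to an iteration bound polynomial in $D$ and $1/\epsilon$, even for the marginals alone. Such a bound must restrict the data or the start, or change the algorithm. Adding a few IPF projections per round is not enough.

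**Limitations.** The exponents $1/7$ and $1$ in Corollary 3.3(a) do not match. Our start is specially designed, and we prove no lower bound for the identity or independent couplings, or in fixed dimension. The results concern rates and do not contradict the conjecture that IPMF eventually converges in general.

## B Theoretical Analysis

The proof has five steps.

1. Appendix B.1 puts both versions of IMF in a common form and proves Proposition 3.1.
2. Appendix B.2 constructs the point configuration.
3. Appendix B.3 analyzes one IMF step on it.
4. Appendix B.4 adds the IPF projections and proves Theorem 3.2 and Corollary 3.3.
5. Appendix B.5 proves Theorem 3.4.

### B.1 A change of time and the upper bounds

Put
$$x=\frac{X_0}{t_*},\quad y=\frac{X_1}{1-t_*},\quad s=\frac{t(1-t_*)}{(1-t)t_*},\quad Z_s=\frac{X_t}{(1-t)t_*},\quad \bar\epsilon=\frac{\epsilon}{t_*(1-t_*)}.$$
Time $t_*$ becomes $s=1$, and the reciprocal process becomes
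$$Z_s=x+sy+\sqrt{\bar\epsilon}\,B_s,\qquad s\ge0,\tag{1}$$
with $B$ a standard Brownian motion. The Markovian projection becomes $dZ_s=\beta_s\,ds+\sqrt{\bar\epsilon}\,dB_s$, with endpoint $y=\lim Z_s/s$. The drift is as follows.

- In continuous time, $\beta_s$ is the posterior mean of $y$ given $Z_s$ under (1).
- In discrete time, $\beta_s$ is drawn from this posterior at each grid time and kept until the next. The last draw is kept forever. This interpolates the Markov chain.

In both cases $Z_s$ has the same law as in (1) for every $s$. Reversing time exchanges $x$ and $y$ and gives a process $Z'$ with $Z'_1=Z_1$. Given $Z_1$, the halves $(Z_s)_{s\ge1}$ and $(Z'_s)_{s\ge1}$ of the Markovian projection are independent.

*Proof of Proposition 3.1.* Under the Markovian projection of $q$, let $f$ be the density of $Z_1$. Let $f_x$ and $f'_y$ be its conditional densities given $x$ and given $y$. Let $\gamma=\mathcal N(0,\bar\epsilon I)$.

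On $[0,1]$, the process $Z_s-(1-s)x$ starts at $0$, ends at $Z_1$, and has drift bounded by $1/(t_*(1-t_*))$. Girsanov's theorem gives $\mathrm{KL}(\gamma\|f_x)\le L/2$; in discrete time we also use convexity of KL on each grid interval. Likewise $\mathrm{KL}(\gamma\|f'_y)\le L/2$. By Cauchy–Schwarz and Jensen,
$$\frac{d\mathsf M[q]}{d(q_0\otimes q_1)}=\int\frac{f_xf'_y}{f}\ge\Big(\int\sqrt{f_xf'_y}\Big)^2\ge e^{-\mathrm{KL}(\gamma\|f_x)-\mathrm{KL}(\gamma\|f'_y)}\ge e^{-L}.$$
Both conditional kernels of $\mathsf M[q]$ therefore contract total variation by $1-e^{-L}$. This proves (a).

The same bound gives $\mathrm{KL}(p_0\otimes p_1\|\mathrm{proj}_1\mathsf M[q^0])\le L$. Each further projection $\mathrm{proj}_i$ lowers this divergence by $\mathrm{KL}(p_i\|q_i)\ge2\Delta(q)^2$. Since $\Delta$ is non-increasing, (b) follows. ∎

### B.2 Ladders

Let $\mathcal X,\mathcal Y\subset\mathbb Z^I$ be finite, with *levels* $h:\mathcal X\sqcup\mathcal Y\to\{0,\dots,n\}$. A pair $a=(x,y)\in\mathcal X\times\mathcal Y$ has *sum* $x+y$ and *gap* $h(x)-h(y)$. Two distinct pairs *meet* if their sums agree, that is, if their mean paths in (1) cross at $s=1$. For $a=(x,y)$ and $b=(x',y')$, put $a\circ b=(x,y')$. Let $U$ consist of $0$ and the signed unit vectors of $\mathbb Z^I$.

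Suppose each pair has a *rank* $r(a)\in\{0,\dots,R\}$. Pairs of rank $0$ are *heavy*, and the others are *light*. Each positive rank has one of three types: *left*, *right* or *split*. We call this structure a **ladder** of height $n$, depth $R$ and width $W$ if the following hold.

- **(L1)** Heavy pairs have gap $0$, and no two of them meet. There are heavy pairs at level $0$ and at level $n$.
- **(L2)** Pairs of left or right rank have gap at most $1$.
- **(L3)** A pair of split rank meets a heavy pair, and every light pair that it meets has larger rank.
- **(L4)** If $a$ meets $b$, then $r(a\circ b)<\max\{r(a),r(b)\}$, or $r(a\circ b)=r(a)$ is a left rank, or $r(a\circ b)=r(b)$ is a right rank.
- **(L5)** The point $0$ lies in $\mathcal X$ with level $n$ and in $\mathcal Y$ with level $0$. There are finite sets $\mathcal X=\mathcal X^0,\mathcal X^1,\dots,\mathcal X^W=\{0\}$ with $\mathcal X^k\subset\mathcal X^{k+1}+U$, such that any two distinct points of $\mathcal X^k$ differ by exactly $1$ in some coordinate. There are such sets $\mathcal Y^k$ for $\mathcal Y$ too.

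**Lemma B.1 (Doubling).** *A ladder with parameters $(n,R,W)$, where $W\ge1$ and $|I|\ge2$, yields a ladder with parameters $(2n,\ R+6W+15,\ W+4)$ in dimension at most $7W|I|$.*

The new ladder contains upper and lower copies of the old one. A pair going from the upper half to the lower half is dismantled by crossings, each of which removes one unit vector from one of its points. Extra coordinates count these crossings and rule out cycles.

*Proof.* **States and moves.** There is one *state* $\bullet$ of stage $0$. For each $1\le k\le W$ and $\xi\in U$ there is a state $(k,\xi)$ of stage $k$. A *move* is either $\varnothing$ or an arrow from a state to a state of the next stage.

Put $[\bullet]=0$ and let the other vectors $[\sigma]$ be distinct unit vectors in a new lattice. The vectors $[\sigma]$ are affinely independent. For $\pi=(\sigma\to(k,\xi))$, put
$$\partial\pi=[\sigma]-[(k,\xi)],\qquad \xi_\pi=\xi.$$
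For $\pi=\varnothing$, both are zero. If $\pi\ne\varnothing$, then $\partial\pi$ has a negative entry.

The vectors $\partial\pi$ of two distinct moves differ by exactly $1$ in some coordinate. If the targets agree, compare the sources. Otherwise use the coordinate of a target of latest stage.

**The clock.** For a state $\sigma$ and a move $\pi$, the vector $\zeta=[\sigma]+\partial\pi$ has exactly one of three forms. Define
$$\chi(\zeta)=\begin{cases}W+2-k&\zeta=[\sigma_1],\ \sigma_1\text{ of stage }k,\\ 1&\zeta=[\sigma_1]+[\sigma_2]-[\sigma_3],\text{ with distinct states},\\ 0&\zeta=2[\sigma_1]-[\sigma_2],\text{ with distinct states}.\end{cases}$$
We claim that if $(\sigma,\pi)\ne(\tilde\sigma,\tilde\pi)$ represent the same $\zeta$, then
$$\chi([\sigma]+\partial\tilde\pi)<\chi(\zeta).\tag{2}$$

In the first form, the representations are $(\sigma_1,\varnothing)$ and $(\sigma',\sigma_1\to\sigma')$. Mixing two of them gives the value $0$, $1$ or $\chi(\zeta)-1$, while $\chi(\zeta)\ge2$. In the second form, the only possible representations are $(\sigma_1,\sigma_2\to\sigma_3)$ and $(\sigma_2,\sigma_1\to\sigma_3)$. Mixing them gives $0$. The third form has a unique representation. This proves (2).

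**Points.** New points have four blocks of coordinates. For all states $\sigma,\rho$ and moves $\tau,\pi$, put
$$x(\sigma,\tau,u)=\begin{cases}([\sigma],\ \partial\tau,\ u,\ \xi_\tau)&\sigma\text{ of stage }k<W,\ u\in\mathcal X^k,\\ ([\sigma],\ \partial\tau,\ 0,\ u+\xi_\tau)&\sigma\text{ of stage }W,\ u\in\mathcal X,\end{cases}$$
$$y(\rho,\pi,v)=\begin{cases}(\partial\pi,\ [\rho],\ \xi_\pi,\ v)&\rho\text{ of stage }k<W,\ v\in\mathcal Y^k,\\ (\partial\pi,\ [\rho],\ v+\xi_\pi,\ 0)&\rho\text{ of stage }W,\ v\in\mathcal Y.\end{cases}$$
Each point determines its parameters. The dimension is $2W(2|I|+1)+2|I|\le7W|I|$.

A point is *fresh* if its state and move are $(\bullet,\varnothing)$, *finished* if its state has stage $W$, and *busy* otherwise. The new levels are:

| | fresh | busy | finished |
|---|---|---|---|
| $x(\sigma,\tau,u)$ | $n+h(u)$ | $n$ | $h(u)$ |
| $y(\rho,\pi,v)$ | $h(v)$ | $n$ | $n+h(v)$ |

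**Pairs.** The *header* of $a=(x(\sigma,\tau,u),y(\rho,\pi,v))$ is $(\sigma,\tau,\rho,\pi)$. Put
$$\chi(a)=\chi([\sigma]+\partial\pi)+\chi([\rho]+\partial\tau)\in\{0,\dots,2W+4\}.$$
This number depends only on the sum of $a$.

A pair containing a fresh point is *inner* if its other point is finished, and *active* otherwise. Each active pair has a *partner*, defined by one of two rules.

1. Suppose $y=y(\bullet,\varnothing,v)$ is fresh, and $x=x(\sigma,\tau,u)$ has stage $k<W$. Fix $\xi\in U$, depending only on $x$, with $u-\xi\in\mathcal X^{k+1}$. Put $\sigma'=(k+1,\xi)$. The partner is $\big(x(\sigma',\tau,u-\xi),\ y(\bullet,\sigma\to\sigma',v)\big)$.
2. Otherwise $x=x(\bullet,\varnothing,u)$ is fresh and $y=y(\rho,\pi,v)$ is busy, of stage $k$. Fix $\xi\in U$, depending only on $y$, with $v-\xi\in\mathcal Y^{k+1}$. Put $\rho'=(k+1,\xi)$. The partner is $\big(x(\bullet,\rho\to\rho',u),\ y(\rho',\pi,v-\xi)\big)$.

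A partner has the same sum as its active pair and contains no fresh point. Both of its points have level $n$. When $k+1=W$, these claims use $\mathcal X^W=\mathcal Y^W=\{0\}$ and the levels of $0$ in (L5). All pairs that are not inner, active or partners are called *passive*.

**Ranks.** Inner pairs inherit the rank of $(u,v)$, and the old ranks keep their types. Partners are heavy. The remaining ranks are:

| pair $a$ | rank | type |
|---|---|---|
| active | $R+3\chi(a)+1$ | split |
| passive, $x$ finished | $R+3\chi(a)+2$ | left |
| passive, $x$ busy | $R+3\chi(a)+3$ | right |

No rank exceeds $R+6W+15$.

**Which pairs meet.** We use two observations.

(F1) If neither or both points of a pair are finished, then $u$ and $v$ occupy different blocks. The header and the sum then determine the pair.

(F2) Two meeting pairs that each contain a fresh point have the same header. Indeed, the first two blocks of the sum are $([\sigma],\partial\tau)$ if $y$ is fresh, and $(\partial\pi,[\rho])$ if $x$ is fresh. Each expression determines the header. By the signs of their entries, the two expressions agree only if both are zero.

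Consequently, an active pair meets no active or inner pair. Inner pairs meet each other only within one header, where they form a copy of the old ladder with the same gaps.

**Properties (L1)–(L3).** Partners have the sums of active pairs, so they meet neither each other nor inner pairs. The inner copies contain heavy pairs at levels $0$ and $2n$. This gives (L1).

Passive pairs have gap at most $0$, which gives (L2).

An active pair meets its partner. The light pairs it meets are passive with the same $\chi$, so they have larger rank. An inner pair meets only pairs of its own copy and passive pairs, and the latter have rank above $R$. This gives (L3).

**Property (L4), different headers.** Let $a$ meet $b$ with a different header. By (2), $\chi(a\circ b)<\chi(a)$, so $r(a\circ b)\le R+3\chi(a)$. The pairs $a,b$ cannot be two inner pairs, two partners, or one of each. Hence one of them is active or passive, and its rank is at least $R+3\chi(a)+1$.

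**Property (L4), equal headers.** Now $a\circ b$ also has the common header. For inner pairs, use (L4) of the old ladder. Otherwise (F1) shows that one point is finished and the other is busy, so each pair with this header is passive or a partner.

Suppose $x$ is finished. If $a$ is passive, then $a\circ b$ is heavy or has the left rank $r(a)$. If $a$ is a partner, it comes from rule 1. Then $a\circ b$ comes from rule 1 with the same $x$ and another $v$, so it is heavy.

Suppose $y$ is finished. If $b$ is passive, then $a\circ b$ is heavy or has the right rank $r(b)$. If $b$ is a partner, it comes from rule 2. Then $a\circ b$ comes from rule 2 with the same $y$ and another $u$, so it is heavy.

When $a\circ b$ is heavy, (L4) holds because $a$ and $b$ are not both heavy.

**Property (L5).** The points $x(\bullet,\varnothing,0)=0$ and $y(\bullet,\varnothing,0)=0$ have levels $2n$ and $0$.

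For $j\le W$, define the $j$-th set of the new chain by replacing each range $\mathcal X^k$ of $u$, including $\mathcal X=\mathcal X^0$, with $\mathcal X^{\min(k+j,W)}$. The $W$-th set is $\{([\sigma],\partial\tau,0,\xi_\tau)\}$. Continue with
$$\{([\sigma],\partial\tau,0,0)\},\qquad\{([\sigma],[\rho],0,0)\},\qquad\{([\sigma],0,0,0)\},\qquad\{0\}.$$
Each step removes at most one signed unit vector. In each set, two distinct points either differ by $1$ in a coordinate of the first two blocks, or differ only through $u$, where the old (L5) applies. The chain for the points $y$ is symmetric. ∎

**The ladder of height $2^d$.** Start with $\mathcal X=\{0,(1,0)\}$ at levels $1,0$ and $\mathcal Y=\{0,(0,1)\}$ at levels $0,1$. Declare the two pairs of gap $0$ heavy, and give the other two the left rank $1$. No two pairs meet, so this is a ladder with $n=R=W=1$.

Apply Lemma B.1 $d$ times. We obtain
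$$n=2^d,\qquad W=4d+1,\qquad R=O(d^2),\qquad\log|I|=O(d\log d).$$
Every point is a sum of $W$ elements of $U$. Hence the number $P$ of pairs satisfies $\log P=O(d^2\log d)$.

Delete all points that belong to no heavy pair. This preserves (L1)–(L4). Points still have norm at most $W$, and distinct points of $\mathcal X$, or of $\mathcal Y$, still differ by $1$ in some coordinate.

**Lemma B.2 (Embedding).** *Put $\delta=1/(2W)$ and $S=64W$. The ladder has a linear image in $\mathbb R^D$, with $D=O(d^2\log d)$, such that:*

*(G1) All points lie in the unit ball. Distinct points of $\mathcal X$, or of $\mathcal Y$, are at least $\delta$ apart.*

*(G2) If $(x,y)$ and $(x',y')$ had different sums before the embedding, then*
$$|(x-x')+s(y-y')|^2\ge\frac{s}{256W^4}\qquad(1\le s\le S).$$
*The same holds with $x,x'$ and $y,y'$ exchanged.*

*Proof.* First work in the lattice and put $v_s=(x-x')+s(y-y')$. If $x=x'$, then $|v_s|\ge1$.

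Otherwise, a coordinate where $x-x'$ equals $\pm1$ gives $|v_s|\ge\min(1,s-1)$. A coordinate where $v_1\ne0$ gives $|v_s|\ge1-2W(s-1)$. Thus $|v_s|\ge1/(2W+1)$ for $s\le2$, and $|v_s|\ge1$ for $s\ge2$. In all cases $|v_s|^2\ge s/(64W^2)$ on $[1,S]$.

We use the Johnson–Lindenstrauss lemma for subspaces (Baraniuk et al., 2008, Lemma 5.1, with a union bound). Given $J\ge2$ subspaces of dimension at most $4$, there is a linear map $A$ into dimension $O(\log J)$ with $|v|/2\le|Av|\le|v|$ on each of them. Apply it to the spans of all quadruples $x,x',y,y'$, and take the image under $A/W$. ∎

From now on $\mathcal X,\mathcal Y$ denote the images. The actual atoms are $X_0=t_*x$ and $X_1=(1-t_*)y$, as in B.1.

### B.3 IMF step analysis

Put $\lambda=1/(\bar\epsilon W^4)$ and assume $\lambda\ge Cd^3$ with $C$ large. We write $\eta$ for a bound of the form $e^{-c\lambda}$. Factors polynomial in $P$, $2^D$, $W$ and $\lambda$ can be absorbed into $\eta$. All bounds are uniform in the weights of the pairs and in the grid.

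**Lemma B.3 (Reading the endpoint).** *Consider the Markovian projection of any coupling on $\mathcal X\times\mathcal Y$, and an integer $S'\ge S$. Except with probability $e^{-c\lambda S'}$, the point of $\mathcal Y$ nearest to $Z_{S'}/S'$ is also the one nearest to the endpoint. This remains true for couplings whose endpoints lie within $\delta/32$ of $\mathcal X$ and $\mathcal Y$.*

*Proof.* Put $V_s=Z_s/s$ and recall that $S=32/\delta$. For each integer $s\ge S'$, consider the events
$$\mathrm{dist}(V_s,\mathcal Y)\le\delta/4,\qquad \sqrt{\bar\epsilon}\,|B_{s+1}-B_s|\le\delta\sqrt s/8.$$
The law of $Z_s$ is given by (1). Hence each event fails with probability at most
$$\mathbb P\big(|\mathcal N(0,I_D)|^2>\delta^2s/(64\bar\epsilon)\big)\le2^{D/2}e^{-\delta^2s/(256\bar\epsilon)}.$$
These probabilities sum to at most $e^{-c\lambda S'}$.

Suppose all the events hold. The drift and $V_s$ have norm at most $2$, so
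$$|V_{s+1}-V_s|=\frac{|Z_{s+1}-Z_s-V_s|}{s+1}\le\frac4S+\frac\delta8=\frac\delta4.$$
By (G1), the nearest point of $\mathcal Y$ is the same for all integers $s\ge S'$, and hence for the limit. ∎

Let $w$ be a measure on pairs of mass at most $1$. Let $w_Q$ be its restriction to a set $Q$ of pairs with a common sum $z$. Start $Z_1$ from $w(Q)\,\mathcal N(z,\bar\epsilon I)$ and run the Markovian dynamics of $w$ in both directions. Call the resulting endpoint measure $\mathsf N_Q$. Running the dynamics of $w_Q$ instead gives $\mathsf M[w_Q]$.

Let $f_s,f_s^c$ be the unnormalized densities of (1) under $w_Q$ and $w-w_Q$. Define the *overlap* $\varkappa$ as the maximum of $\int\min(f_s,f_s^c)$ over $s\in[1,S]$ and both time directions.

**Lemma B.4 (Removing other paths).** *For every pair $a$,*
$$\|\mathsf N_Q-\mathsf M[w_Q]\|_1\le4\sqrt{S\varkappa/\bar\epsilon}+\eta,\qquad \mathsf N_Q(a)\le2\,\mathsf M[w_Q](a)+8S\varkappa/\bar\epsilon+\eta.$$

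*Proof.* The posterior under $w$ mixes the posterior under $w_Q$ with another law on the unit ball. The latter has weight $\vartheta_s=f^c_s/(f_s+f^c_s)$, and $\int f_s\vartheta_s\le\varkappa$.

We bound the KL divergence of the $w_Q$-dynamics with respect to the $w$-dynamics on $[1,S]$. In continuous time the drifts differ by at most $2\vartheta_s$, so Girsanov's theorem gives a cost of at most $2\vartheta_s/\bar\epsilon$ per unit time. In discrete time, convexity of KL gives the same bound on each grid interval, with $\vartheta$ evaluated at its left end. The two directions together cost at most $4S\varkappa/\bar\epsilon$.

Let $\tilde{\mathsf N},\tilde{\mathsf M}$ be the measures of the endpoints read at time $S$ as in Lemma B.3. They are within $\eta$ of $\mathsf N_Q,\mathsf M[w_Q]$ in $\ell^1$. By data processing and the Hellinger–KL inequality,
$$\sum_a\Big(\sqrt{\tilde{\mathsf N}(a)}-\sqrt{\tilde{\mathsf M}(a)}\Big)^2\le4S\varkappa/\bar\epsilon.$$
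The first claim follows by Cauchy–Schwarz, and the second from $(u+v)^2\le2u^2+2v^2$. ∎

**Lemma B.5 (Two crossing paths).** *If $w$ is supported on two meeting pairs $a,b$, then*
$$\mathsf M[w](a)\le\frac{w(a)^2}{w(a)+w(b)}.$$

*Proof.* Normalize $w$ to mass one. Write $a=(x,y)$, $b=(x',y')$ and $v=y-y'=x'-x$. The two means in (1) differ by $(s-1)v$. For $s\ge1$, the posterior probability of $a$ is therefore a non-decreasing function of $\langle Z_s,v\rangle$.

Thus $\langle Z_s,v\rangle$ evolves autonomously. Its evolution preserves order when two copies use the same Brownian motion and, in discrete time, the same uniform variables for the posterior draws. Hence $F=\mathbb P(\text{end at }y\mid Z_1)$ is a non-decreasing function of $\langle Z_1,v\rangle$.

In reversed time the means differ by $-(s-1)v$. So $F'=\mathbb P(\text{start at }x\mid Z_1)$ is a non-increasing function of $\langle Z_1,v\rangle$. Conditional independence and Chebyshev's association inequality give
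$$\mathsf M[w](a)=\mathbb E[FF']\le\mathbb EF\;\mathbb EF'=w(a)^2.\qquad∎$$

**Lemma B.6 (One IMF step).** *Let $w$ be a probability measure on pairs. There are weights $\Gamma(a,b)\ge0$, supported on couples with equal sums and with both marginals equal to $w$, such that:*

*(i) $\mathsf M[w]$ is within $\eta$ in $\ell^1$ of the image of $\Gamma$ under $(a,b)\mapsto a\circ b$.*

*(ii) Let $a$ meet $b$, with $w(b)>0$. If $\mu$ is the mass of all other pairs with the same sum, then*
$$\Gamma(a,a)\le2w(a)^2/w(b)+\lambda^3\mu+\eta.$$

*Proof.* Let $w_z$ be the restriction of $w$ to the pairs with sum $z$. For two such pairs, put $\Gamma(a,b)=\mathsf M[w_z](a\circ b)$. Either point of a pair with sum $z$ determines that pair, so both marginals of $\Gamma$ equal $w$.

For (i), note that $\mathsf M[w]=\sum_Q\mathsf N_Q$, where $Q$ runs over the classes of pairs with equal sums. By (G2), each overlap is at most $P^2e^{-\lambda/2048}$. Apply the first bound of Lemma B.4 and sum over the classes.

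For (ii), apply Lemma B.4 to $w_z$ with $Q=\{a,b\}$. The overlap is at most $\mu$, and $\mathsf M[w_z]-\mathsf N_Q$ is a nonnegative measure of mass $\mu$. Now use Lemma B.5 and $1+8S/\bar\epsilon=1+512W^5\lambda\le\lambda^3$. ∎

### B.4 Proof of Theorem 3.2 and Corollary 3.3

The hypothesis on $\epsilon$ gives $\lambda\ge Cd^2(d+m)$, with $C$ as large as we need.

**The instance.** Let $w^0$ put mass $0.9$ on a heavy pair of level $n$ and mass $0.1-1/n$ on a heavy pair of level $0$. Spread the remaining $1/n$ uniformly over all heavy pairs. Each heavy pair then has mass at least $\omega=1/(nP)$.

On points and heavy pairs, define $g=e^{-6h/n}/\kappa$, where $\kappa$ makes $w^1=g\,w^0$ a probability measure. Since $n\ge32$, we have $1/20\le\kappa\le1$. Thus $e^{-6}\le g\le e^6$, and level $n$ has $w^1$-mass at most $20e^{-6}<0.05$.

Let $p_0$ be the first marginal of $w^0$, let $p_1$ be the second marginal of $w^1$, and start from $q^0=w^0$.

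**Notations.** The iteration is in *phase* $0$ initially and after $\mathrm{proj}_0$. It is in phase $1$ after $\mathrm{proj}_1$. IMF steps keep the phase. An IPF projection that keeps the phase is the identity, so we discard such projections. Put
$$\varphi(y)=\frac{p_1(y)}{q_1(y)}\ \text{ in phase }0,\qquad \varphi(x)=\frac{q_0(x)}{p_0(x)}\ \text{ in phase }1.$$
Then $\mathrm{proj}_1$ multiplies $q(x,y)$ by $\varphi(y)$, and $\mathrm{proj}_0$ divides it by $\varphi(x)$. The new ratios are, respectively,
$$\varphi(x)=\sum_yq(y|x)\varphi(y),\qquad \frac1{\varphi(y)}=\sum_x\frac{q(x|y)}{\varphi(x)}.\tag{3}$$

Let $\theta=\omega e^{-7m}/(C_0n^2)$, with $C_0$ a large absolute constant. Our bound on $\lambda$ ensures $\eta\le\theta$. We prove by induction on $j\le n$ that $q^j$ satisfies:

- **(H1)** $|\log(\varphi/g)|\le j/n^2$ at every point.
- **(H2)** In phase $i$, each heavy pair $a$ has mass at least $e^{-j/n}w^i(a)\ge e^{-7}\omega$.
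- **(H3)** The light pairs have total mass at most $\theta$.

All three hold at $j=0$. Assume they hold at all times before $j$.

**Ratios.** An IMF step leaves $\varphi$ unchanged. In the averages (3), heavy pairs join points with equal $g$. Every point belongs to a heavy pair, so light pairs have conditional weight at most $e^7\theta/\omega$. Across a light pair, $g$ changes by a factor of at most $e^6$. For large $C_0$, the bound on $|\log(\varphi/g)|$ therefore grows by at most $1/n^2$. This proves (H1).

**Heavy pairs.** By (H1), an IPF projection multiplies the mass of a heavy pair by $g^{\pm1}$, up to a factor $e^{\pm1/n}$. A heavy pair $a$ meets only light pairs, so $\Gamma(a,a)\ge q(a)-\theta$. An IMF step therefore removes at most $\theta+\eta\le(1-e^{-1/n})q(a)$ of its mass. This proves (H2).

**Light pairs under IPF.** For a light pair $a=(x,y)$, define a weight $G(a)$ as follows. In phase $0$, put $G=1$. In phase $1$, put $G=1/g(y)$ for right ranks and $G=1/g(x)$ for the other ranks. For $1\le i\le R$, let
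$$\mu_i=\sum_{r(a)=i}G(a)q(a).$$
By (H1), an IPF projection multiplies $G(a)q(a)$ by at most $e^{1/n}\max\{1,e^{6\,\mathrm{gap}(a)/n}\}$. Using (L2), the new values satisfy
$$\mu_i'\le e^{7/n}\mu_i\quad(i\text{ left or right}),\qquad \mu_i'\le e^7\mu_i\quad(i\text{ split}).\tag{4}$$

**Light pairs under IMF.** By Lemma B.6(i), it suffices to sum $G(a\circ b)\Gamma(a,b)$ over couples with $r(a\circ b)=i$. Couples in which $a$ or $b$ has rank above $i$ contribute at most $2e^{12}\sum_{l>i}\mu_l$. Property (L4) describes the remaining couples.

- If $i$ is left, then $r(a)=i$ and $G(a\circ b)=G(a)$. These couples contribute at most $\mu_i$.
- If $i$ is right, the same holds with $b$ in place of $a$.
- If $i$ is split, then $a=b$. Apply Lemma B.6(ii) with the heavy pair given by (L3). Its first term is at most $2e^7(\theta/\omega)q(a)\le e^{-7m}q(a)$. Its second term involves only ranks above $i$. No mass is counted twice, because by (L3) distinct pairs of rank $i$ have distinct sums.

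With $K=C\lambda^3$, we obtain
$$\mu_i'\le\alpha_i\mu_i+K\Big(\eta+\sum_{l>i}\mu_l\Big),\qquad \alpha_i=\begin{cases}1&i\text{ left or right},\\ e^{-7m}&i\text{ split}.\end{cases}\tag{5}$$

**Closing the induction.** Over any stretch of at most $n$ operations, the factors multiplying $\mu_i$ in (4) and (5) have product at most $e^{7m}$. For split ranks this uses the definition of an $m$-schedule.

Let $M_i$ be the maximum of $\mu_i$ up to time $j$. Since $\mu_i=0$ initially,
$$M_i\le e^{7m}nK\Big(\eta+\sum_{l>i}M_l\Big).$$
By descending induction on $i$, the total light mass is at most $e^6(1+e^{7m}nK)^R\eta$.

Recall that $R=O(d^2)$, $\eta=e^{-c\lambda}$ and $\log(1/\theta)=O(m+d^2\log d)$. The light mass is therefore at most $\theta$ provided
$$c\lambda\ge C'd^2(m+d+\log\lambda)$$
for a fixed constant $C'$. This holds when $\lambda\ge Cd^2(d+m)$ with $C$ large, because then $d^2\log\lambda\le3\lambda/C^{2/3}$. This proves (H3).

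**Final bounds.** Compare the masses of level $n$, using (H1). In phase $0$, $q^j_1$ gives it at least $0.9e^{-1/n}$ and $p_1$ at most $0.05$. In phase $1$, $q^j_0$ gives it at most $0.05e^{1/n}$ and $p_0$ at least $0.9$. In both cases $\Delta(q^j)\ge4/5$. ∎

*Proof of Corollary 3.3.* The upper bounds follow from Proposition 3.1. For the lower bounds in (a) and (c), take the largest $d$ with $d^6(d+m)\le c/\epsilon$. In (a), $m=1$ and $d\asymp\epsilon^{-1/7}$. In (c), $d/\log(1/\epsilon)\to\infty$, and at least $2^d/(m+1)$ rounds are needed.

For (b), take the instance with $\epsilon\asymp d^{-7}$ and dilate it by $\epsilon^{-1/2}$, which makes the volatility $1$. Repeat each coordinate $k=\lceil1/\epsilon\rceil$ times and divide by $\sqrt k$. This embeds the instance isometrically in a cube $[-1,1]^{D'}$ with $D'=O(d^{10})$, and we may pad with zeros. The added directions carry an independent Brownian bridge and do not affect $\mathsf M$. ∎

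### B.5 Proof of Theorem 3.4

Replace $x,y$ by $x+\varrho u$ and $y+\varrho v$, where $u,v$ are independent with the uniform law $\upsilon$ on the unit ball. Do this in $p_0$, $p_1$ and $q^0$. For small $\varrho$, the balls of each marginal are disjoint and the actual supports remain in the unit ball.

Write couplings in the coordinates $(x,y,u,v)$. We show the following for any atomic coupling $w$ with positive marginals. If $q^\varrho\to w\otimes\upsilon\otimes\upsilon$ in total variation as $\varrho\to0$, then the same convergence holds after applying one operation to $q^\varrho$ and to $w$. There are finitely many schedules of length at most $2^d$, so Theorem 3.4 then follows from Theorem 3.2.

For probability measures $\mu,\mu'$ and kernels $K,K'$,
$$\|\mu\otimes K'-\mu\otimes K\|_{TV}\le2\|\mu'\otimes K'-\mu\otimes K\|_{TV}.\tag{6}$$
This handles IPF projections, since the target marginal has a bounded density with respect to the limiting marginal. It also shows that gluing two laws along a common marginal, with conditional independence, is continuous in total variation.

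**Discrete case.** The joint law of $(x,u),X_{t_1},\dots,X_{t_N},(y,v)$ under the reciprocal process converges in total variation to the atomic law with independent $u,v$. The Markovian projection consists of finitely many gluings, so (6) gives the claim.

**Continuous case.** By gluing at $Z_1$ and time reversal, it suffices to show that the law of $(Z_1,y,v)$ under the Markovian projection converges to the atomic law of $(Z_1,y)$ times $\upsilon$.

Fix $\alpha>0$. For an integer $S'\ge S$, let $\hat y$ be the point of $\mathcal Y$ nearest to $Z_{S'}/S'$. Choose $S'$ so large that $\mathbb P(\hat y\ne y)\le\alpha$ under the atomic law (1) and under the Markovian projections for all small $\varrho\ge0$. Lemma B.3 allows this. Also require, under the atomic law (1), that
$$\frac1{2\bar\epsilon}\int_{S'}^\infty\mathbb E\,\big|y-\mathbb E[y\mid Z_s]\big|^2\,ds\le\alpha^2.$$
This is possible because the integrand decays exponentially.

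By Girsanov's theorem and Pinsker's inequality, the atomic Markovian projection continues after $S'$ as a Brownian motion with drift $\hat y$, up to $O(\alpha)$ in total variation. Such a motion forgets its starting point. Hence, for a large fixed $S''$, the law of $(Z_1,\hat y,Z_{S''})$ is within $O(\alpha)$ of a law under which $Z_1$ and $Z_{S''}$ are independent given $\hat y$.

As $\varrho\to0$, the law of $Z_1$ converges in total variation, and the drifts converge pointwise and boundedly. Girsanov's theorem then gives convergence in total variation of the paths on $[1,S'']$. So the same approximate independence holds for small $\varrho$.

By the Markov property at $S''$, the variables $Z_1$ and $(y,v)$ are independent given $\hat y$, up to $O(\alpha)$. Moreover $y=\hat y$ except with probability $\alpha$. Finally, the law of $(y,v)$ is $q^\varrho_1$, which tends to $w_1\otimes\upsilon$. Thus the law of $(Z_1,y,v)$ is eventually within $O(\alpha)$ of the claimed limit. Since $\alpha$ was arbitrary, the proof is complete. ∎
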